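\documentclass{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}

\begin{document}

\title{The Inverse $p$-Maxian Problem on Minor-Closed Graph Classes with Variable Edge Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse $p$-maxian problem asks for the cheapest modification of edge lengths that turns $p$ given vertices into a $p$-maxian of a network. It is known to be polynomially solvable on trees under the $l_1$-norm. We determine its complexity under this norm on every minor-closed class of graphs and for every $p$. There are exactly three obstructions. If the class contains all cycles, all graphs $K_{2,k}$, or all chains of triangles, then the problem is $NP$-hard for each fixed $p\geq1$. On every other minor-closed class it is solvable in polynomial time, even when $p$ is part of the input. The algorithm rests on an optimality criterion that extends the longest path criterion from trees to all networks. We also show that the inverse $1$-maxian problem is strongly $NP$-hard on a single cycle. For classes that are also closed under attaching pendant edges, the same classification holds when facilities may lie inside edges.\\

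keywords: Location problem; $p$-Maxian; Inverse optimization; Graph minor; Complexity dichotomy.
\end{abstract}

\section{Introduction}\label{sec0}

Location theory asks where on a network new facilities should be built. Its inverse counterpart starts from facilities that are already in place and asks for the cheapest change of the data that makes their positions optimal. Most algorithms for such problems are confined to trees or cycles, while most hardness results concern considerably larger classes. In this paper we find the exact borderline for the $p$-maxian objective.

For median problems, Burkard et al.\ \cite{BPZ1,BPZ2} gave efficient algorithms for the inverse $1$-median problem with variable vertex weights on trees and on cycles. With variable edge lengths, the inverse $p$-median problem is $NP$-hard on general networks, see Baroughi Bonab et al.\ \cite{Bonab}.

For center problems, Cai et al.\ \cite{Cai} proved $NP$-hardness on directed networks. The inverse $1$-center problem with variable edge lengths was solved on unweighted trees by Alizadeh and Burkard \cite{AB} and on cycles by Nguyen \cite{NCycle}. Nguyen and Chassein \cite{NC} studied the problem of making one given vertex farthest from another. It takes linear time on trees and cycles but is $NP$-hard on cacti.

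Among obnoxious location models, Burkard et al.\ \cite{BFK} showed that the ends of a longest path form a $2$-maxian of a tree. Kang and Cheng \cite{KC} treated block graphs with unit lengths, and Kang et al.\ \cite{KBSN} solved the $2$-maxian problem on a cactus by locating one distinguished cycle. Gassner \cite{Gassner} solved the inverse $1$-maxian problem on trees in $O(n\log n)$ time. She also proved it strongly $NP$-hard on general graphs and weakly $NP$-hard on series-parallel graphs. Our starting point is the paper of Nguyen \cite{Nguyen}, who reduced the inverse $p$-maxian problem on trees under the $l_1$-norm to $O(p^2)$ linear programs and proposed cacti, interval graphs and block graphs for further study. Combinatorial algorithms for variants on trees were then given by Alizadeh et al.\ \cite{AAB1,AAB2}.

We prove that the problem is $NP$-hard, for each fixed $p$, on cycles, on the graphs $K_{2,k}$ and on chains of triangles, and that it is polynomially solvable on every minor-closed class that omits a member of each of these families (Theorem \ref{theoMain}). Minor-closed classes are the natural setting, because an edge of length zero acts as a contracted edge and a very long edge as a deleted one. To our knowledge, this is the first complete classification of this kind for an inverse location problem.

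Section \ref{sec1} contains the optimality criterion and the formulation of the problem. The algorithm is developed in Section \ref{sec2}. Sections \ref{sec3} and \ref{sec4} treat the three hard families. Section \ref{sec5} assembles the classification and extends it to facilities inside edges.

\section{The $p$-maxian problem on networks}\label{sec1}

Let $G=(V,E)$ be a simple connected graph with $n\geq2$ vertices, non-negative vertex weights $w_v$, not all zero, and non-negative edge lengths. Write $d$ for the shortest path distance and $t_+=\max\{t,0\}$. A set of $p$ vertices is a \textit{$p$-maxian} if it maximizes
\[
F(X)=\sum_{v\in V}w_v\max_{x\in X}d(v,x)
\]
among all sets of $p$ vertices, or equivalently of at most $p$ vertices. On trees it makes no difference whether interior points of edges are also admitted as locations. On other graphs it does, and we return to this in Section \ref{sec5}.

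A \textit{block} is a bridge or a maximal $2$-connected subgraph. In the second case we call it \textit{cyclic}. Fix a block $B$. For $u\in V(B)$, let $G_u$ be the component of $G-E(B)$ that contains $u$, let $W_u$ be its total weight, and let $h_u=\max_{v\in G_u}d(u,v)$. Distances within $B$ or within $G_u$ depend only on the edges of that subgraph, and
\begin{equation}\label{eqSplit}
d(v,x)=d(v,u)+d(u,z)+d(z,x)\qquad(v\in G_u,\ x\in G_z,\ u\neq z).
\end{equation}
For $\eta\in\mathbb R^{V(B)}$ and non-empty $U\subseteq V(B)$ put
\begin{align*}
\Psi_U(\eta)&=\sum_{u:W_u>0}W_u\max_{z\in U}\,(d(u,z)+\eta_z),\\
\Phi_U(\eta)&=\sum_{u:W_u>0}W_u\max_{z\in U\setminus\{u\}}(d(u,z)+\eta_z),
\end{align*}
where $\max\emptyset=-\infty$. The next theorem says that optimality can always be certified at one block, using a single number for each attached subgraph. The idea of looking at a central edge or cycle goes back to the results on trees and cacti in \cite{BFK,KBSN,Nguyen}.

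\begin{theo}\label{theoCrit}($p$-Maxian criterion)\\
Let $p\geq2$. A set $S$ of $p$ vertices is a $p$-maxian if and only if there are a block $B$, a non-empty set $U_0\subseteq V(B)$, vertices $s_u\in S\cap G_u$ for $u\in U_0$, and a vector $\eta$ such that
\begin{itemize}
\item[(i)] $h_u\leq\eta_u$ for all $u\in V(B)$, and $d(u,s_u)=\eta_u$ for all $u\in U_0$;
\item[(ii)] $\Phi_{U_0}(\eta)\geq\Psi_U(\eta)$ for all $U\subseteq V(B)$ with $1\leq|U|\leq p$.
\end{itemize}
\end{theo}

\begin{proof}
For a given block write $F_0=\sum_u\sum_{v\in G_u}w_vd(v,u)$. Suppose that (i) and (ii) hold. Let $X$ be a set of $p$ vertices and $U=\{z:X\cap G_z\neq\emptyset\}$. The triangle inequality and \eqref{eqSplit} give
\[
F(X)\leq F_0+\Psi_U(\eta)\leq F_0+\Phi_{U_0}(\eta)\leq F(S).
\]
Conversely, let $S$ be a $p$-maxian. We proceed in four steps.

\textit{Step 1: choice of $B$.} Let $D$ be the largest distance between two vertices. Choose $x\neq y$ with $d(x,y)=D$ and with as many of $x,y$ in $S$ as possible. If only one lies in $S$, let it be $x$. On a shortest path from $x$ to $y$, take the first edge whose far end has distance at least $D/2$ from $x$, and let $B$ be its block. The path enters $B$ at a vertex $u_x$ and leaves it at a vertex $u_y\neq u_x$. We have $d(y,u_y)\leq D/2$ and $d(x,u_x)\leq D/2$, and the latter inequality is strict if $D>0$.

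Let $h_u^*$ be the largest distance from $u$ to a vertex outside $G_u$. For every $u\in V(B)$, one of $x,y$ lies outside $G_u$ and has distance at least $D/2$ from $u$. Since $h_u+h_u^*\leq D$, we obtain
\begin{equation}\label{eqCentral}
h_u\leq D/2\leq h_u^*.
\end{equation}
Choose $t_u\in G_u$ and $t_u^*\notin G_u$ at distances $h_u$ and $h_u^*$ from $u$, and let $X_u=\{t_u,t_u^*\}$.

\textit{Step 2: $F_0+\Psi_U(h)\leq F(S)$ whenever $1\leq|U|\leq p$.} Suppose first that some $u\in U$ satisfies $h_u>d(u,z)+h_z$ for all $z\in U\setminus\{u\}$. Then $\max_{z\in U}(d(u',z)+h_z)=d(u',u)+h_u$ for every $u'\in V(B)$. Using $t_u^*$ for the vertices of $G_u$ and $t_u$ for all others, we get $F_0+\Psi_U(h)\leq F(X_u)$ from \eqref{eqCentral}. If there is no such $u$, then $F_0+\Psi_U(h)=F_0+\Phi_U(h)\leq F(\{t_z:z\in U\})$. In both cases the claim follows from the optimality of $S$.

\textit{Step 3: every $v\in G_u$ with $w_v>0$ has a farthest member of $S$ outside $G_u$.} Suppose not, and let $s\in S\cap G_u$ be a member of $S$ farthest from $v$. By \eqref{eqSplit} and the triangle inequality,
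\begin{equation}\label{eqStrict}
d(u,s')<d(u,s)\qquad\text{for all }s'\in S\setminus G_u.
\end{equation}
Thus all of $S$ lies within distance $h_u$ of $u$, and each term of $F(X_u)$ is at least the corresponding term of $F(S)$. As $S$ is optimal and $w_v>0$, it follows that $d(v,s)\geq d(v,u)+h_u^*$. Hence $d(u,s)=h_u=h_u^*=D/2$ by \eqref{eqCentral}.

All vertices are now within $D/2$ of $u$, so $d(u,x)=d(u,y)=D/2$. By \eqref{eqStrict}, those of $x,y$ that lie in $S$ lie in $G_u$. Since $d(s,t_u^*)=D$, the choice of the pair gives $x\in S$. Therefore $u=u_x$, and Step 1 forces $D=0$. But then $y\in S$ as well, because $p\geq2$. So $u=u_y$, a contradiction.

\textit{Step 4.} For each $u$ with $W_u>0$, choose a member $s(u)$ of $S\setminus G_u$ farthest from $u$, say $s(u)\in G_{z(u)}$. Let $U_0$ be the set of these $z(u)$, so $|U_0|\leq p$. Steps 3 and 2 yield
\begin{align*}
F(S)-F_0&=\sum_{u:W_u>0}W_u\,d(u,s(u))\leq\sum_{u:W_u>0}W_u\big(d(u,z(u))+h_{z(u)}\big)\\
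&\leq\Phi_{U_0}(h)\leq\Psi_{U_0}(h)\leq F(S)-F_0.
\end{align*}
So equality holds throughout. In particular $d(z(u),s(u))=h_{z(u)}$, which gives (i) for $\eta=h$. Condition (ii) follows from Step 2.
\end{proof}

We now state the inverse problem. Its input consists of $G$, the weights, a set $S$ of $p$ vertices, and for each edge $e$ an initial length $\ell_e$, bounds $0\leq\ell_e^-\leq\ell_e\leq\ell_e^+$ and a cost $c_e\geq0$. All numbers are rational. We have to find new lengths $\tilde\ell$ with the following properties, or report that there are none.
\begin{enumerate}
\item They are \textit{admissible}, that is, $\ell_e^-\leq\tilde\ell_e\leq\ell_e^+$ for all $e$.
\item The set $S$ is a $p$-maxian for $\tilde\ell$.
\item Subject to this, the cost $\mathcal C(\tilde\ell)=\sum_ec_e|\tilde\ell_e-\ell_e|$ is smallest possible.
\end{enumerate}
From now on $d$ and $F$ refer to the new lengths.

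The \textit{triangle chain} $\Delta_k$ is obtained from a path with $k$ \textit{base} edges by adding, for each base edge, a new \textit{apex} joined to its ends by two \textit{sides}. The cycle with $k$ vertices is denoted by $C_k$.

\section{The problem on tree-like networks}\label{sec2}

\begin{defi}($(b,r)$-graph)\\
A connected graph is a $(b,r)$-graph if each block has at most $b$ vertices and each path in its block-cutvertex tree contains at most $r$ cyclic blocks.
\end{defi}

Neither the total number of cyclic blocks nor the length of paths is restricted.

\begin{prop}\label{propMinor}
For each $k\geq3$ there is a $b$ such that every connected graph with no minor $C_k$, $K_{2,k}$ or $\Delta_k$ is a $(b,k)$-graph.
\end{prop}

\begin{proof}
By a theorem of Dirac \cite{Dirac}, a $2$-connected graph with a path of $k^2$ edges has a cycle of at least $k$ edges. So a cyclic block $B$ has no such path. For $v\in V(B)$, take a minimal subtree of the connected graph $B-v$ that contains all neighbors of $v$ in $B$. Its leaves are neighbors of $v$. If there were at least $k$ leaves, contracting the inner vertices would give a minor $K_{2,k}$. Hence the subtree has fewer than $k^3$ vertices. Thus $B$ has bounded degree and no long path, and therefore bounded size.

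Suppose that a path of the block-cutvertex tree contains $k$ cyclic blocks. In each of them take a cycle through its at most two cut vertices on the path, and contract this cycle to a triangle in which these vertices stay distinct. Contracting also the bridges on the path gives $\Delta_k$.
\end{proof}

For the rest of this section $G$ is a $(b,r)$-graph, and constants may depend on $b$ and $r$. A \textit{pattern} of a block $B$ selects a path in $B$ for each pair of its vertices, and one of the inequalities $\tilde\ell_e\geq\ell_e$, $\tilde\ell_e\leq\ell_e$ for each of its edges. Consider the admissible length vectors $\tilde\ell_B$ of $B$ for which the selected paths are shortest and the selected inequalities hold. They form a polytope with $O(1)$ variables and constraints, on which the cost and all distances in $B$ are affine. A block has $O(1)$ patterns, but the whole graph has exponentially many combinations of them. We avoid enumerating these by working in two phases.\\

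\textbf{Phase 1:} \textit{Compute the cost function of a rooted subgraph.}\\

Let $R$ be $G$ or one of the graphs $G_u$, with a root vertex $o$ and possibly one marked vertex. Let $\pi$ be one of the two potentials $\pi(x)=d(o,x)$ and $\pi(x)=F(\{x\})$. The root orders the blocks of $R$ as a rooted tree, and each block has a top vertex. Let $R_v$ consist of $v$ and all blocks below $v$. If $B$ has top vertex $v$ and $u\in V(B)$, then by \eqref{eqSplit} the difference $\gamma_u=\pi(u)-\pi(v)$ equals
\[
d(v,u)\qquad\text{or}\qquad\sum_{z\in V(B)}W_z\big(d(z,u)-d(z,v)\big),
\]
respectively. In both cases it depends only on $\tilde\ell_B$ and is affine on each pattern.

Let $f_v(h)$ be the least cost of admissible lengths on $R_v$ such that $\pi(x)-\pi(v)\leq h$ for all $x\in R_v$, with equality if $x$ is marked. The value is $\infty$ if there are no such lengths. Let $\chi_v$ be $0$ on $\{0\}$ if $v$ is marked, $0$ on $[0,\infty)$ if it is not, and $\infty$ elsewhere. Since different blocks have no common edge,
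\begin{equation}\label{eqRec}
\begin{split}
f_v&=\chi_v+\sum_{B\text{ with top }v}f_B,\\
f_B(h)&=\min_{\tilde\ell_B}\Big\{\mathcal C(\tilde\ell_B)+\sum_{u\in V(B)\setminus\{v\}}f_u\big(h-\gamma_u(\tilde\ell_B)\big)\Big\}.
\end{split}
\end{equation}

Fixing a pattern in every block turns the definition of $f_v$ or $f_B$ into a linear program of polynomial size with parameter $h$. The epigraph of its value function is a projection of a polyhedron, and its vertices and bounding lines have polynomial encoding length, see \cite[Chapter 10]{Schrijver}. Each of our functions is a minimum of finitely many such value functions. It is therefore lower semicontinuous and piecewise affine, and its breakpoints and affine pieces have polynomial encoding length. It need not be convex or continuous, and we have to bound the number of pieces.

Let $\sigma(f)$ be the least number of intervals in a partition of $\mathbb R$ such that $f$ is affine or identically $\infty$ on each interval. Let $\kappa(f)\leq\sigma(f)$ be the least number such that $f$ is convex, with $\infty$ allowed as a value, on each interval. Intervals of all types, including single points, are permitted. By common refinement, both $\sigma$ and $\kappa$ are subadditive under sums.

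Suppose that $\sigma(f_u)\leq\sigma_0$ for all $f_u$ in the formula for $f_B$. By lower semicontinuity, $f_u$ is the minimum of its affine pieces, each extended to the closure of its interval. Choose one closed piece of each $f_u$ and a pattern of $B$. This leaves a linear program of constant size with parameter $h$, whose value function has $O(1)$ pieces and is found by Fourier--Motzkin elimination. The function $f_B$ is the lower envelope of these $O(\sigma_0^b)$ functions. So it can be computed in time polynomial in $\sigma_0$ and the input size, and
\begin{equation}\label{eqBlock}
\sigma(f_B)=O(\sigma_0^{2b}).
\end{equation}

This bound cannot be iterated along a long path, so bridges need a better one. For a bridge $B=vu$, the quantity $\gamma_u$ is a fixed multiple of the length. Hence $f_B(h)=\min_y\{f_u(y)+\varphi(h-y)\}$, where $\varphi$ is a convex function that is finite on a compact interval and is continuous there with at most two affine pieces.

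\begin{prop}\label{propConv}
Let $f$ be lower semicontinuous and piecewise affine, let $\varphi$ be as above, and let $g(h)=\min_y\{f(y)+\varphi(h-y)\}$. Then $\kappa(g)\leq\kappa(f)$ and $\sigma(g)\leq\sigma(f)+5\kappa(f)$.
\end{prop}

\begin{proof}
For $g(h)<\infty$ let $y(h)$ be the least minimizer. It is non-decreasing, by the usual exchange argument. Indeed, if $h<h'$ and $y=y(h)>y'=y(h')$, then convexity gives
\[
\varphi(h-y')+\varphi(h'-y)\leq\varphi(h-y)+\varphi(h'-y'),
\]
so $y'$ is also a minimizer for $h$, a contradiction.

Let $I_1,\ldots,I_k$, where $k=\kappa(f)$, partition $\mathbb R$ into intervals on which $f$ is convex. The function $g_i(h)=\inf_{y\in I_i}\{f(y)+\varphi(h-y)\}$ is convex. It satisfies $g\leq g_i$, with equality on
\[
J_i=\{h:g(h)<\infty,\ y(h)\in I_i\}.
\]
Between two points of $J_i$ the function $g_i$, and hence $g$, is finite. By monotonicity of $y(h)$, the set $J_i$ is therefore an interval. Outside the $J_i$ we have $g=\infty$. Joining each gap to a neighboring $J_i$ shows that $\kappa(g)\leq k$.

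The restriction of $f$ to $I_i$ is convex and lower semicontinuous, so it is continuous where it is finite. The graph of $g_i$ arises by merging its segments with those of $\varphi$ in order of slope. The restrictions have at most $\sigma(f)+k$ pieces altogether, merging adds at most $2k$, and there are at most $k+1$ gaps.
\end{proof}

Let $\sigma_j^*$ be the largest $\sigma(f_v)$ over all $v$ for which every downward path from $v$ in the block-cutvertex tree has at most $j$ cyclic blocks, and put $\sigma_{-1}^*=1$. For such a $v$, unfold \eqref{eqRec} along bridges only. It starts from at most $n$ functions $\chi_u$ and at most $n$ functions $f_B$ with $B$ cyclic. By \eqref{eqBlock}, their values of $\sigma$ sum to some $Z=O(n(\sigma_{j-1}^*)^{2b})$. These functions are combined by sums and at most $n$ bridge steps, and each intermediate function is used once. By subadditivity and Proposition \ref{propConv}, every intermediate function has $\kappa\leq Z$, and hence $\sigma\leq Z+5nZ$. Thus
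\[
\sigma_j^*=O\big(n^2(\sigma_{j-1}^*)^{2b}\big).
\]
Since $j\leq r$, all functions have polynomially many pieces, and Phase 1 takes polynomial time.\\

\textbf{Phase 2:} \textit{Combine the cost functions.}\\

If $S=\{s\}$, take $R=G$ with root $s$, potential $F(\{x\})$ and no marked vertex. The optimal cost is $f_s(0)$.

If $p\geq2$, run through the $O(n^{b+1})$ choices of $B$, $U_0$ and $(s_u)$ in Theorem \ref{theoCrit}. For each $u\in V(B)$ apply Phase 1 to $G_u$, with root $u$, potential $d(u,x)$, and marked vertex $s_u$ if $u\in U_0$. Then $f_u(\eta_u)$ is the least cost of satisfying condition (i) in $G_u$. It remains to solve
\[
\min\ \mathcal C(\tilde\ell_B)+\sum_{u\in V(B)}f_u(\eta_u)\qquad\text{subject to (ii)}
\]
in the variables $\eta$ and admissible $\tilde\ell_B$. Fix a pattern of $B$ and a closed piece of each $f_u$, and replace each maximum in $\Phi_{U_0}$ by one of its terms. Each $\Psi_U$ is then a maximum of $O(1)$ linear functions, so we obtain a linear program of constant size. There are polynomially many of these programs, and by Theorem \ref{theoCrit} the best one gives the optimal cost.

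In both cases optimal lengths are recovered by tracing \eqref{eqRec} downward. Each step applies affine maps of polynomial encoding length to the current $h$, so all numbers stay of polynomial length. We have proved the following result.

\begin{theo}\label{theoPoly}
For fixed $b$ and $r$, the inverse $p$-maxian problem on $(b,r)$-graphs is solvable in polynomial time, even if $p$ is part of the input.
\end{theo}

\section{The problem on cycles}\label{sec3}

We regard a cycle as a circle and describe vertices by their positions. On a circle of length $2H$, the distances from any point to two antipodal points add up to $H$. The cases $p=1$ and $p\geq2$ need different constructions.\\

\textbf{Case 1:} \textit{One facility.}\\

The Product Partition problem asks whether given positive integers $a_1,\ldots,a_m$ can be split into two parts with equal products. It is strongly $NP$-complete, see Ng et al.\ \cite{Ng}. We may assume $a_j\geq2$. We build a sequence of gadgets, each of which multiplies or divides a displacement by some $a_j$. The displacement has to return to its initial value because the cycle closes.

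Put $N=3m$, $a_{j+m}=a_{j+2m}=a_j$ for $1\leq j\leq m$, $M=7N$ and $L=(6N+3)M$. The cycle consists of two paths $Y$, $Y'$ and two edges joining them. Its \textit{reference lengths} are given by the following positions on a circle of length $2H$.
\begin{itemize}
\item For $1\leq j\leq N$, the path $Y$ has vertices $g_j,t_j,x_j,t_j',g_j'$ at the positions $(6j-2)M,\ldots,(6j+2)M$, with weights $2,2,a_j-1,2,2$.
\item We place a \textit{mark} of weight $a_j+1$ at $6jM$ for $1\leq j\leq N$, and a mark of weight $6$ at $(6j+3)M$ for $0\leq j\leq N$. The path $Y'$ has one vertex antipodal to each mark, with the weight of that mark. The marks themselves are not vertices.
\end{itemize}
Here $H=WL$, where $W$ is the total vertex weight. Note that $w(Y')=w(Y)+6$. We set $S=\{g_1\}$.

Relative to the reference lengths, the edges $t_jx_j$ and $x_jt_j'$ may be longer by $\delta_j\in[0,2]$ and $\delta_j'\in[0,2]$, and the edge $g_j'g_{j+1}$, $j<N$, may be shorter by an amount in $[0,2]$. We further require
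\[
\delta_1=1,\qquad\delta_j'=0\ \ (j\leq m),\qquad\delta_j=0\ \ (j>2m).
\]
All other edges are fixed. Initial lengths and costs are specified below.

Take admissible lengths, with total length $2H+2\theta$. Choose coordinates so that the vertices of $Y'$ are still antipodal to the unmoved marks. Then $g_1$ is displaced by $-\theta$ and $g_N'$ by $\theta$. The displacement of a vertex of $Y$ is half the total deviation of the edges of $Y$ before it, minus half the total deviation of those after it. Its absolute value is at most $3N<M/2$. So vertices and marks keep their order, except that $x_j$ can lie on either side of $6jM$. Let $-\alpha_j$ be the displacement of $g_j$ and $t_j$, let $\xi_j$ be that of $x_j$, and let $\beta_j$ be that of $t_j'$ and $g_j'$. Then
\begin{equation}\label{eqDisp}
\delta_j=\alpha_j+\xi_j,\qquad\delta_j'=\beta_j-\xi_j,\qquad\alpha_1=\theta=\beta_N.
\end{equation}

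At a position $x\in[0,L]$ the objective equals $w(Y')(H+\theta)+P(x)$, where
\[
P(x)=\sum_{v\in Y}w_v|x-v|-\sum_{\text{marks }c}w_c|x-c|.
\]
At the vertex antipodal to a mark $c$ it equals $w(Y)(H+\theta)-P(c)$. Since $|P|\leq H$ on $[0,L]$ and $6(H+\theta)>2H$, every vertex of $Y$ is better than every vertex of $Y'$. Hence $g_1$ is a $1$-maxian if and only if $P(v)\leq P(g_1)$ for all $v\in Y$.

The slope of $P$ starts at $6$. It rises by $2w_v$ at a vertex $v$ and falls by $2w_c$ at a mark $c$. So it is $-6$ just before $g_j$, then $-2$ up to $t_j$, and then $2$. Between $x_j$ and the mark $6jM$ it is $2a_j$ if $\xi_j<0$ and $-2a_j$ if $\xi_j>0$. After both it is $-2$ up to $t_j'$, then $2$ up to $g_j'$, and then $6$. Integration gives $P(t_j)<P(g_j)$, $P(t_j')<P(g_j')$, and
\begin{align}
P(g_j')-P(g_j)&=2\big(\alpha_j-\beta_j-(a_j-1)\xi_j\big),\label{eqG1}\\
P(g_{j+1})-P(g_j')&=6(\alpha_{j+1}-\beta_j),\label{eqG2}\\
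P(x_j)&=\begin{cases}P(g_j)+2\delta_j&\text{if }\xi_j\leq0,\\P(g_j')+2\delta_j'&\text{if }\xi_j\geq0.\end{cases}\label{eqG3}
\end{align}
Formula \eqref{eqG1} holds for both signs of $\xi_j$. Therefore, on all admissible lengths,
\[
\Lambda=\sum_{j=1}^N\big(2P(g_1)-P(g_j)-P(g_j')\big)
\]
is a linear form in the deviations from the reference lengths. Its coefficients $\lambda_e$ are integers bounded by a polynomial in $m$ and $\max a_j$. Put $c_e=|\lambda_e|$, and let the initial length $\ell_e$ be $\ell_e^-$ if $\lambda_e\geq0$ and $\ell_e^+$ otherwise. Then $\mathcal C=\Lambda-\Lambda_0$, where $\Lambda_0$ is the value of $\Lambda$ at the initial lengths. We claim that there is a solution of cost at most $-\Lambda_0$ if and only if a product partition exists.

In such a solution $\Lambda\leq0$, while $P(g_j),P(g_j')\leq P(g_1)$. So all these values are equal, and \eqref{eqG1} and \eqref{eqG2} vanish. By \eqref{eqG3}, each $j$ has $\delta_j=0$ or $\delta_j'=0$. By \eqref{eqDisp} and \eqref{eqG1}, the first alternative gives $\beta_j=a_j\alpha_j$ and the second gives $\beta_j=\alpha_j/a_j$. Moreover $\alpha_{j+1}=\beta_j$, and $1=\delta_1=\alpha_1(1+1/a_1)$ shows that $\alpha_1\neq0$. The prescribed factors of the first $m$ and last $m$ gadgets cancel. Now $\beta_N=\alpha_1$ says that the factors $a_j^{\pm1}$ of the middle $m$ gadgets have product $1$. This is a product partition.

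Conversely, take the middle factors from a product partition and the other factors as prescribed. Put $\alpha_1=a_1/(a_1+1)$, $\beta_j=a_j^{\pm1}\alpha_j$ and $\alpha_{j+1}=\beta_j$. Put $\xi_j=-\alpha_j$ for exponent $1$ and $\xi_j=\beta_j$ for exponent $-1$. Every initial product of the factors is at most $1$, so all $\alpha_j,\beta_j$ lie in $(0,1)$. Define $\delta_j,\delta_j'$ by \eqref{eqDisp}, and shorten $g_j'g_{j+1}$ by $\beta_j+\alpha_{j+1}$. These lengths are admissible. Since $\beta_N=\alpha_1$, the chosen numbers are indeed their displacements. By \eqref{eqG1}--\eqref{eqG3}, the function $P$ has the same value at all $g_j,x_j,g_j'$. Thus $g_1$ is a $1$-maxian and $\Lambda=0$.

All data are integers bounded by a polynomial in $m$ and $\max a_j$. This proves the following theorem.

\begin{theo}\label{theoCycle1}
The inverse $1$-maxian problem is strongly $NP$-hard on cycles, even if all weights and all admissible lengths are positive.
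\end{theo}

\textbf{Case 2:} \textit{A fixed number $p\geq2$ of facilities.}\\

We reduce from the $NP$-complete Subset Sum problem \cite{GJ}. Given are positive integers $a_1\geq\cdots\geq a_m$ with sum $A$ and an integer $1\leq T\leq A$, and the question is whether some subset has sum $T$. Heavy vertices will hold $p-1$ facilities in place. The remaining facility will see a sawtooth function, which forces certain vertices to even positions.

Put $a_{m+1}=0$, $N=2m+1$ and $H=20N$. The initial cycle has length $2H$ and the following vertices.
\begin{itemize}
\item $q_i$ at $(1-i)\varepsilon$ for $0\leq i\leq p$, with weight $0$.
\item \textit{Heavy} vertices $z_i$ at $H+(1-i)\varepsilon$ for $1\leq i\leq p-1$, with weight $\Omega$.
\item $x_j$ at $4N+2j$ for $0\leq j\leq m$. The weight of $x_0$ is $a_1$, and that of $x_j$ is $a_j-a_{j+1}$ for $j\geq1$.
\item $t$ at $H+4N$, with weight $0$.
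\item \textit{Comb} vertices at $H+y$, with weight $2\mu$ for each integer $y\in(2N,3N)$, weight $\mu$ for each odd $y\in(4N,6N)$, and weight $(N-1)\mu$ for $y=6N$.
\end{itemize}
With $W$ denoting the total weight of the non-heavy vertices, the parameters are
\[
\mu=\frac{32Na_1-4A-4T}{10N^2-6N},\quad\rho=\frac1{4AN},\quad\varepsilon=\frac{\rho}{2(p+4)W},\quad\Omega=\frac{3HW}{\varepsilon}.
\]
Since $4A+4T\leq4Na_1$, we have $\mu\geq1/N$. Let $Q=\{q_1,\ldots,q_{p-1}\}$ and $S=Q\cup\{x_0\}$. The edge $x_{j-1}x_j$ may be lengthened by $2\xi_j$, $\xi_j\in[0,1]$, at cost $a_j\xi_j$. The edge $x_mz_{p-1}$ may be shortened by up to $2m$ at no cost. All other edges are fixed. We ask for a solution of cost at most $T$. Write $2H+2\theta$ for the new total length, so $|\theta|\leq m$.

First consider $\theta=0$. Then only $x_1,\ldots,x_m$ move, and they stay in $[4N,6N]$. For these lengths define
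\[
\Gamma(x)=\sum_{v\text{ not heavy}}w_v\big(d(v,x)-d(v,q_1)\big)_+.
\]
For $x\in[4N,6N]$ only comb vertices contribute, and the one at $H+y$ contributes its weight times $(y-|x-y|)_+$. At $4N$ the sum has value $\mu(10N^2-6N)$ and right slope $\mu(N+(N-1)-2(N-1))=\mu$. Inside the interval, the slope falls by $2\mu$ at each odd integer and rises by $2\mu$ at each even integer. Hence
\begin{equation}\label{eqSaw}
\Gamma(x_0)=32Na_1-4A-4T,\qquad\Gamma(x_j)=\Gamma(x_0)+\mu\operatorname{dist}(x_j,2\mathbb Z).
\end{equation}
The vertex $t$, the heavy vertices and the comb vertices have positions $H+y$ with $-1\leq y\leq6N$. There only the $x_j$ contribute, and $\Gamma(H+y)=\sum_jw_{x_j}(H-x_j-|x_j-y|)$. As $x_0$ carries half of their total weight $2a_1$, this is largest for $y=x_0$, that is, at $t$. From $\sum_jw_{x_j}(x_j-x_0)=2\sum_ja_j(1+\xi_j)$ we get
\begin{equation}\label{eqFar}
\Gamma(t)=\Gamma(x_0)+4\Big(T-\sum_ja_j\xi_j\Big).
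\end{equation}
For arbitrary admissible lengths, write $g(x)=F(Q\cup\{x\})-F(Q)$.

Suppose that $\xi\in\{0,1\}^m$ satisfies $\sum a_j\xi_j=T$, and take $\theta=0$. A set that misses a vertex of $Q$ has value at most $(p-1)\Omega H-\Omega\varepsilon+WH<F(S)$. So it suffices to show that $x_0$ maximizes $g$. We have $g\leq\Gamma$, with equality at $x_0$, because $q_1$ is the member of $Q$ farthest from each comb vertex. Also $g(q_0),g(q_p)\leq W\varepsilon<\Gamma(x_0)$. All other vertices outside $Q$ are covered by \eqref{eqSaw} and \eqref{eqFar}. Thus $S$ is a $p$-maxian, at cost $T$.

Conversely, let $S$ be a $p$-maxian at cost at most $T$. Keep $q_1$ at position $0$. The antipode of $z_i$ is then $q_i+\theta$, so no heavy vertex has $x_0$ as its farthest member of $S$. If $\theta\geq\varepsilon$, replacing $x_0$ by $q_0$ gains $\Omega\varepsilon=3HW$ at $z_1$ and loses at most $2HW$ elsewhere. If $\theta\leq-\varepsilon$, the same holds with $q_p$ and $z_{p-1}$. Hence $|\theta|<\varepsilon$.

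Let $\Gamma$ belong to the lengths with the same $\xi$ and with $\theta=0$. These differ from the actual lengths in one edge, by less than $2\varepsilon$. All of $Q$ is within $p\varepsilon$ of $q_1$. For $x\in\{x_0,\ldots,x_m,t\}$ the heavy vertices contribute nothing to $g(x)$, and so
\[
|g(x)-\Gamma(x)|\leq(p+4)\varepsilon W=\rho/2.
\]
Thus $g(x)\leq g(x_0)$ implies $\Gamma(x)\leq\Gamma(x_0)+\rho$. By \eqref{eqSaw}, each $x_j$ is within $N\rho$ of an even integer, so each $\xi_j$ is within $N\rho=1/(4A)$ of some $\hat\xi_j\in\{0,1\}$. By \eqref{eqFar} and the cost bound, $T-\rho/4\leq\sum a_j\xi_j\leq T$. The integer $\sum a_j\hat\xi_j$ therefore differs from $T$ by less than $1$, and equals $T$.

\begin{theo}\label{theoCycle2}
For each fixed $p\geq2$, the inverse $p$-maxian problem is $NP$-hard on cycles.
\end{theo}

\section{The problem on triangle chains and on $K_{2,k}$}\label{sec4}

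The two remaining families are easier. Shortening a route has no effect until it becomes the shorter of two alternatives, and this acts as a fixed charge. The reductions are close in spirit to the hardness results of Gassner \cite{Gassner} and of Nguyen and Chassein \cite{NC}. We give them because we need these particular graphs and every $p$.

Keep the Subset Sum notation and fix $p\geq1$. On $[0,2]$ we have $(\xi-1)_+\leq\xi/2$, with equality only at $0$ and $2$. So a subset with sum $T$ exists if and only if some $\xi\in[0,2]^m$ satisfies
\begin{equation}\label{eqCharge}
\sum_ja_j(\xi_j-1)_+\geq T\qquad\text{and}\qquad\sum_ja_j\xi_j\leq2T.
\end{equation}
In both constructions the only variables are $\xi_j\in[0,2]$, initially $0$, and the cost is $\sum a_j\xi_j$. It suffices to show that $S$ is a $p$-maxian exactly when the first inequality of \eqref{eqCharge} holds.

On $\Delta_{p+m+1}$, give weight $1$ to the first base vertex $o$ and weight $0$ to all other vertices. Starting at $o$, the triangles are as follows.
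\begin{itemize}
\item $p-1$ triangles with all lengths $0$.
\item One triangle with base $0$ and both sides $3A-T$.
\item For $1\leq j\leq m$, a triangle with base $a_j$ and sides $0$ and $a_j(2-\xi_j)$.
\item One triangle with base $0$ and both sides $2A$.
\end{itemize}
Let $S$ consist of the first $p$ apexes, so $F(S)=3A-T$. The last apex has distance $3A-\sum a_j(\xi_j-1)_+$ from $o$. Every point of the $m$ variable triangles is within $3A/2$ of $o$, and in each other triangle the apex is a farthest point. This proves the required equivalence, even if facilities may lie inside edges.

On $K_{2,k}$, call the two vertices of the first side \textit{poles} and give them weight $0$. Put $M=100p$. The other vertices are listed below, where $1\leq j\leq m$ and $1\leq i\leq p-1$.
\begin{center}
\begin{tabular}{c|c|c|c}
vertex&edge to first pole&edge to second pole&weight\\\hline
$v_j$&$M+2-\xi_j$&$M$&$a_j$\\
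$z_i$&$M-10i$&$M+10i$&$A$\\
$q_i$&$2M+10i$&$2M-10i$&$0$\\
$s$&$2M$&$2M-T/A$&$0$\\
$t$&$2M-1$&$2M$&$0$
\end{tabular}
\end{center}
In each row the two lengths have sum at least $2M$ and difference less than $2M$. So any two of these vertices are joined by a shortest path with two edges. We find
\[
d(z_i,q_i)=3M,\qquad d(v_j,s)=3M-T/A,\qquad d(v_j,t)=3M-(\xi_j-1)_+,
\]
and every other distance from a vertex of positive weight is at most $3M-10$. For $S=\{s,q_1,\ldots,q_{p-1}\}$ we have $F(S)=3MpA-T$. A set that misses some $q_i$, or misses both $s$ and $t$, has value at most $3MpA-10A$. The only remaining competitor is $\{t,q_1,\ldots,q_{p-1}\}$, with value $3MpA-\sum a_j(\xi_j-1)_+$. Again the equivalence follows.

\begin{theo}\label{theoChain}
For each fixed $p\geq1$, the inverse $p$-maxian problem is $NP$-hard on triangle chains and on the graphs $K_{2,k}$.
\end{theo}

\section{The problem on minor-closed classes}\label{sec5}

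In each of the three families, every member is a minor of all larger members. A minor-closed class that omits a member of each family therefore omits $C_k$, $K_{2,k}$ and $\Delta_k$ for a common $k$. Proposition \ref{propMinor} and Theorem \ref{theoPoly} apply to such a class, and Theorems \ref{theoCycle1}--\ref{theoChain} apply to all other classes. This gives the main result.

\begin{theo}\label{theoMain}(Dichotomy)\\
Let $\mathcal G$ be a minor-closed class of graphs. If $\mathcal G$ contains all cycles, all graphs $K_{2,k}$, or all triangle chains, then the inverse $p$-maxian problem under the $l_1$-norm is $NP$-hard on $\mathcal G$ for each fixed $p\geq1$. Otherwise it is solvable on $\mathcal G$ in polynomial time, even if $p$ is part of the input.
\end{theo}

Finally consider the \textit{absolute} version, in which $S$ has to maximize $F$ among all sets of $p$ points of the network.

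For the algorithm we use bottleneck points, as Church and Garfinkel \cite{CG} did for one facility. Let $yz$ be an edge of a cyclic block $B$. For $v\in G_u$, the function $d(v,\cdot)$ is affine along this edge on either side of the point at distance
\[
\tau_u=\tfrac12\big(\tilde\ell_{yz}+d(u,z)-d(u,y)\big)
\]
from $y$, measured along the edge. Subdivide $yz$ by $|V(B)|$ vertices of weight $0$, placed at these points in sorted order, and do so for all edges of cyclic blocks. On every edge of the resulting graph, bridges included, $d(v,\cdot)$ is affine for all $v\in V$. So $F$ is convex in the position of each single facility on such an edge, and the facilities can be moved to vertices one by one without decreasing $F$. Hence $S$ is an absolute $p$-maxian of $G$ if and only if it is a $p$-maxian of the subdivided graph.

If $G$ is a $(b,r)$-graph, the subdivided graph is a $(b^3,r)$-graph. Let a pattern of $B$ also specify the order of the $\tau_u$ on each edge. There are still $O(1)$ patterns, each a polytope of constant size in $\tilde\ell_B$ on which the cost and all distances of the subdivided block are affine. Section \ref{sec2} uses nothing else about the lengths in a cyclic block, so the algorithm applies unchanged.

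For hardness, take an instance of the vertex version. Attach to every vertex a pendant edge of fixed length $L=\sum_e\ell_e^+$, ending in a leaf of weight $0$. The leaf at $y$ is at least as far from each original vertex as any point of an edge incident with $y$. The leaves attached to a set $X$ have value $F(X)+L\sum_vw_v$. So $S$ is a $p$-maxian if and only if its leaves form an absolute $p$-maxian.

\begin{theo}\label{theoAbs}
The polynomial part of Theorem \ref{theoMain} also holds for the absolute version. If $\mathcal G$ is closed under attaching pendant edges, then so does the hardness part.
\end{theo}

A triangle chain is at once a cactus, a block graph and an interval graph, and its reduction in Section \ref{sec4} is valid in both versions. This settles the three classes proposed in \cite{Nguyen}.

\begin{cor}
For each fixed $p\geq1$, both versions of the inverse $p$-maxian problem under the $l_1$-norm are $NP$-hard on cacti, on block graphs and on interval graphs.
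\end{cor}

\section{Conclusion}

Unless $P=NP$, the inverse $p$-maxian problem under the $l_1$-norm is polynomially solvable on a minor-closed class exactly when the class omits a cycle, a graph $K_{2,k}$ and a triangle chain. The borderline is the same for all $p$. Several questions remain. For $p\geq2$ we proved only weak $NP$-hardness on cycles. We have not classified the absolute version on all classes that are not closed under attaching pendant edges. Our reductions also use the additivity of the cost, so the borderline under the Chebyshev norm and the bottleneck Hamming distance may be different.

\end{document}
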